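\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{mdef}{Definition}[section]
\newtheorem{mlem}{Lemma}[section]
\newtheorem{mprps}{Proposition}[section]
\newtheorem{mthm}{Theorem}[section]
\newtheorem{mrmk}{Remark}[section]
\newtheorem{massum}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathcal T}
\newcommand{\EV}{\mathscr V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\title{\bfseries A Short Proof of the Existence and Characterization of the
Value for a Differential Game with Signal Revelation under Isaacs' Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Wu's zero-sum differential game, in which the initial state is drawn
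from a compactly supported law and hidden from both players until an increasing
coordinate reaches a threshold. For bounded continuous data, Lipschitz in the
state and satisfying Isaacs' condition in integrated form, we give a short
self-contained proof that the game has a value. The main step is to average over
the threshold, which reduces the problem to ordinary games with complete
information. On a compact invariant cylinder, and for a discount rate larger than
the Lipschitz constant, we also recover the characterization of the extended
value by a Hamilton--Jacobi--Isaacs equation with a boundary condition.
Uniqueness holds among all bounded continuous viscosity solutions.
\end{abstract}

\section*{Introduction}

In this paper we give a short proof of the two main theorems of Wu \cite{Wu} on a
zero-sum differential game whose state is hidden until a public signal discloses
it. The state lies in $\R^n\times\R$ and follows
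\begin{equation}\label{eq:dyn}
\left\{\begin{aligned}
&\dot X_t=f\big(X_t,u(t),v(t)\big),\\
&\dot Y_t=g\big(Y_t,u(t),v(t)\big),\\
&(X_0,Y_0)=(x,y)=z,
\end{aligned}\right.
\end{equation}
where $g\ge0$ and the controls $u,v$ take values in compact metric spaces
$\U,\V$. We write $Z^{z,u,v}_t=(X_t,Y_t)$. For a discount rate $\lambda>0$, the
cost is
\begin{equation}\label{eq:cost}
J(z,u,v)=\int_0^\infty e^{-\lambda t}\ell\big(Z^{z,u,v}_t,u(t),v(t)\big)\,dt .
\end{equation}

Fix a threshold $M_0$ and a compactly supported probability measure $\mu$ on
$\R^{n+1}$. The game $\mathcal G(\mu)$ has the following rules.
\begin{enumerate}
\item Nature draws $z$ with law $\mu$ and keeps it secret. All other data are
known to the players.
\item Player 1 selects $u$ to make the expected cost small, and Player 2 selects
$v$ to make it large. Each sees and remembers the past actions of the other.
\item At time $\T(z,u,v)=\inf\{t\ge0: Y_t\ge M_0\}$, both are told the current
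state.
\end{enumerate}

Public signals in repeated games with symmetric incomplete information go back to
Kohlberg and Zamir \cite{KZ}. For differential games, Cardaliaguet \cite{C}
treated asymmetric information, and Cardaliaguet and Quincampoix \cite{CQ} treated
a random initial state that neither player observes. Asymmetric information on a
continuum of states is studied in \cite{CJQ,JQ}, and the extended values used
below are modelled on those of \cite{JQ}. Revelation with finitely many initial
states is studied in \cite{Wu18,Wu21}. For the present game, the only proof we
know is that of \cite{Wu}. It identifies the upper and lower values with those of
a game stopped at $\T$, and then appeals to an earlier existence theorem for
finitely supported $\mu$, quoted as \cite[Proposition 3.1]{Wu}. The equation is
derived there from a full dynamic programming principle.

Our goal is to prove both theorems directly. Theorem \ref{thm:value} states that
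$\mathcal G(\mu)$ has a value under the regularity Assumptions \ref{ass:1} and
Isaacs' condition \eqref{eq:IC}. It contains \cite[Theorem 3.1]{Wu}. Theorem
\ref{thm:HJI} characterizes the extended value when, in addition, the state stays
in a compact cylinder and $\lambda$ exceeds the Lipschitz constant of the data. It
contains \cite[Theorem 5.1]{Wu}, and it requires neither Lipschitz dependence on
the controls nor Lipschitz continuity of the competing solution. Three
observations shorten the argument.

First, the hitting time can be removed. If the threshold is averaged over a short
interval, the stopped cost becomes an ordinary running cost which still satisfies
Isaacs' condition. This is identity \eqref{eq:key}, and it replaces the theorem
for finitely supported measures. Second, once the stopped game has a value, we
need only one of the two inequalities relating each value of $\mathcal G(\mu)$ to
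the stopped game. Third, for the same reason, we need only the elementary half of
dynamic programming, which involves no covering argument in a function space.

Several ingredients are borrowed. The stopped cost, the switch of strategy after
the signal and the approximation by finitely supported measures come from
\cite{Wu}. Averaging the threshold is a form of randomized stopping, a familiar
device in optimal stopping \cite{Kr}. The value theorem for complete information
is classical \cite{ES,KS}. We prove it for the strategies used here by combining
time discretization \cite{Fl} with the control with a guide of Krasovskii and
Subbotin \cite{KS}; a related short proof is in \cite{MO}. Uniqueness uses
doubling of variables and Ekeland's principle, as in \cite{CL,Wu}. Ekeland's
principle is the only result beyond elementary analysis that we quote without
proof.

Section 1 gives the assumptions. Section 2 defines the strategies and treats
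complete information. Section 3 proves that the value exists. Section 4 concerns
the extended value, and Section 5 its characterization.

\section{Preliminaries and Assumptions}

The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|_\infty$.
Constants $C$ may depend on the data and on the compact set under consideration,
but not on the controls or on $\eps$. We omit arguments of trajectories and
controls when they are clear.

\subsection{Dynamics and Payoff}

Let $\mathcal U$ and $\mathcal V$ be the sets of measurable controls $\R_+\to\U$
and $\R_+\to\V$, with the $L^1_{loc}$ topology. Equalities between controls are
understood almost everywhere. Put $F=(f,g)$. The following assumptions hold
throughout.

\begin{massum}\label{ass:1}
\begin{enumerate}[label=\roman*)]
\item $F$ and $\ell$ are bounded and continuous, and are $L$-Lipschitz in $z$
uniformly in $(u,v)$.
\item $g\ge0$ everywhere, and $g(y,u,v)>0$ when $y\le M_0$.
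\end{enumerate}
\end{massum}

By Gronwall's lemma, $Z^{z,u,v}_t$ is continuous in $(t,z,u,v)$, and
\begin{equation}\label{eq:gron}
|Z^{z,u,v}_t-Z^{z',u,v}_t|\le e^{Lt}|z-z'|,\qquad
|Z_t-Z_s|\le\|F\|_\infty|t-s| .
\end{equation}
Hence $|J(z,u,v)-J(z',u,v)|\le\omega(|z-z'|)$, where
\[
\omega(r)=r+\int_0^\infty e^{-\lambda t}\min\{2\|\ell\|_\infty,\,Le^{Lt}r\}\,dt .
\]
The function $\omega$ is increasing, tends to $0$ at $0$, and satisfies
$\omega(cr)\le c\,\omega(r)$ for $c\ge1$. If $\lambda>L$, then $\omega(r)\le Cr$.

\begin{mlem}\label{lem:hit}
Let $K\subset\R^{n+1}$ be compact. For $z,z'\in K$, all controls and all $t\ge0$,
\begin{equation}\label{eq:hit}
\T(z,u,v)-t\le C\,(M_0-Y_t)^+ .
\end{equation}
Moreover $\T(z,u,v)\le C$ and $|\T(z,u,v)-\T(z',u,v)|\le C|z-z'|$.
\end{mlem}

\begin{proof}
Before time $\T$, the coordinate $Y$ stays in a fixed compact subinterval of
$(-\infty,M_0]$, on which $g$ has a positive lower bound. This gives
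\eqref{eq:hit}. Taking $t=0$ bounds $\T$. At $t=\T(z',u,v)$, estimate
\eqref{eq:gron} gives $(M_0-Y_t)^+\le C|z-z'|$. The last claim follows from
\eqref{eq:hit} and symmetry.
\end{proof}

We call $\mathcal S(z,u,v)=(\T,Z_\T)$ the \emph{signal}. It is continuous in $z$.
Whether it equals a given pair $(T,\zeta)$ depends on the controls only through
their restrictions to $[0,T]$.

\subsection{Initial Distributions and Isaacs' Condition}

Let $E\subset\R^{n+1}$ be a closed set which is invariant for \eqref{eq:dyn} under
all controls, for instance $E=\R^{n+1}$. Let $\mathcal P(E)$ be the set of
probability measures with compact support in $E$.

A continuous function $\varphi$ on $\U\times\V$ satisfies
$\min_u\max_v\varphi=\max_v\min_u\varphi$ exactly when it has a \emph{saddle
point}, that is, a pair $(u_*,v_*)$ with $\varphi(u_*,v)\le\varphi(u,v_*)$ for all
$(u,v)$. This property is preserved by positive multiples and uniform limits.
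\emph{Isaacs' condition on $E$} requires that, for all $\mu\in\mathcal P(E)$ and
$p\in C(E,\R^{n+1})$,
\begin{equation}\label{eq:IC}
(u,v)\mapsto\int_E\big[\ell(z,u,v)+p(z)\cdot F(z,u,v)\big]\,d\mu(z)
\quad\text{has a saddle point.}
\end{equation}

\begin{mlem}\label{lem:IC}
Assume \eqref{eq:IC}. For finitely many $z_i\in E$, $c_i\ge0$ and
$p_i\in\R^{n+1}$, the function
$\sum_i\big[c_i\ell(z_i,u,v)+p_i\cdot F(z_i,u,v)\big]$ has a saddle point.
\end{mlem}

\begin{proof}
By merging terms we may suppose the $z_i$ distinct. By approximation and scaling
we may suppose $c_i>0$ and $\sum c_i=1$. Apply \eqref{eq:IC} with
$\mu=\sum c_i\delta_{z_i}$ and a continuous $p$ such that $p(z_i)=p_i/c_i$.
\end{proof}

\section{Strategies and Value Functions}

\subsection{Strategies}

We use the strategies of \cite{Wu}.

\begin{mdef}\label{def:strat}
A non-anticipative strategy with delay (NAD strategy) of Player 1 is a Borel map
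$\alpha:\mathcal V\to\mathcal U$ with the following property for some delay
$\tau>0$: for all $t\ge0$, if $v=v'$ on $[0,t]$, then $\alpha(v)=\alpha(v')$ on
$[0,t+\tau]$.

A signal-dependent strategy (SNAD strategy) is a Borel map
$A:\R_+\times\R^{n+1}\times\mathcal V\to\mathcal U$ such that, for some $\tau>0$:
\begin{enumerate}[label=\roman*)]
\item $A(T,\zeta,v)=A(T',\zeta',v)$ on $[0,\min(T,T')+\tau]$ for all
$T,T',\zeta,\zeta',v$;
\item every $A(T,\zeta,\cdot)$ is an NAD strategy with delay $\tau$.
\end{enumerate}
\end{mdef}

These two classes are denoted by $\mathcal A_d$ and $\mathcal A_s$. The
corresponding classes of Player 2 are $\mathcal B_d$ and $\mathcal B_s$. The next
lemma, known from \cite{CQ,Wu}, defines the outcome of a pair of strategies.

\begin{mlem}\label{lem:play}
\begin{enumerate}[label=\alph*)]
\item For $(\alpha,\beta)\in\mathcal A_d\times\mathcal B_d$, exactly one pair of
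controls satisfies $u=\alpha(v)$ and $v=\beta(u)$.
\item For $(A,B)\in\mathcal A_s\times\mathcal B_s$ and $z\in\R^{n+1}$, exactly one
pair $(u_z,v_z)$ satisfies
\[
u_z=A(s,v_z),\qquad v_z=B(s,u_z),\qquad\text{where } s=\mathcal S(z,u_z,v_z).
\]
It is Borel in $z$. Up to time $\T(z,u_z,v_z)$ it agrees with a pair
$(\bar u,\bar v)$ that does not depend on $z$.
\end{enumerate}
\end{mlem}

\begin{proof}
a) Iterate the map $(u,v)\mapsto(\alpha(v),\beta(u))$. If $\tau$ is a common
delay, the $m$-th iterates of any two pairs agree on $[0,m\tau]$. Thus the
iterates stabilize on bounded intervals, and their limit is the only fixed point.

b) For $s=(T,\zeta)$, let $\pi_s$ be the fixed point for $A(s,\cdot)$ and
$B(s,\cdot)$. Start all iterations from the same pair. Then $s\mapsto\pi_s$ is a
pointwise limit of Borel maps, so it is Borel. By Definition \ref{def:strat} and
induction, the iterates for $(T,\zeta)$ and $(T',\zeta')$ agree on
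$[0,\min(T,T')]$. Hence there is one pair $(\bar u,\bar v)$ with which every
$\pi_{(T,\zeta)}$ agrees on $[0,T]$.

The pairs we seek are the $\pi_s$ with $\mathcal S(z,\pi_s)=s$. This equation
involves the controls only on $[0,T]$, so it is equivalent to
$s=\mathcal S(z,\bar u,\bar v)$. That determines $s$ as a continuous function of
$z$.
\end{proof}

\subsection{Value Functions}

The upper and lower values of $\mathcal G(\mu)$ are
\[
V^+(\mu)=\inf_{A\in\mathcal A_s}\sup_{B\in\mathcal B_s}\int J(z,u_z,v_z)\,d\mu,
\qquad
V^-(\mu)=\sup_{B\in\mathcal B_s}\inf_{A\in\mathcal A_s}\int J(z,u_z,v_z)\,d\mu .
\]
Clearly $V^-\le V^+$. We also need games without signals. For a bounded payoff
$G:\mathcal U\times\mathcal V\to\R$, put
\[
\val^+G=\inf_{\alpha\in\mathcal A_d}\sup_{v\in\mathcal V}G(\alpha(v),v),\qquad
\val^-G=\sup_{\beta\in\mathcal B_d}\inf_{u\in\mathcal U}G(u,\beta(u)).
\]
Lemma \ref{lem:play} a) gives $\val^-G\le\val^+G$. When they are equal, we say
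that $G$ has a value and write $\val G$. Since
\begin{equation}\label{eq:nonexp}
|\val^\pm G-\val^\pm G'|\le\|G-G'\|_\infty ,
\end{equation}
a uniform limit of payoffs that have a value also has a value.

Here is the classical theorem on complete information.

\begin{mprps}\label{prp:classical}
Let $b:\R^m\times\U\times\V\to\R^m$ be bounded, continuous and $L$-Lipschitz in
its first variable. Let $D\subset\R^m$ be closed and invariant for
$\dot\xi=b(\xi,u,v)$, and let $k:D\times\U\times\V\to\R$ be bounded and
continuous. Suppose that
\[
\varphi(\xi,p,u,v)=k(\xi,u,v)+p\cdot b(\xi,u,v)
\]
has a saddle point in $(u,v)$ for every $(\xi,p)\in D\times\R^m$. Then, for every
initial state $\xi_0\in D$, the payoff
$\int_0^\infty e^{-\lambda t}k(\xi_t,u,v)\,dt$ has a value.
\end{mprps}

\begin{proof}
By \eqref{eq:nonexp} it suffices to treat
$G(u,v)=\int_0^Te^{-\lambda t}k(\xi_t,u,v)\,dt$ for a fixed $T$. Each player will
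solve a finite game and steer the true trajectory along a trajectory of that game.

\emph{Step 1: a finite game.} Fix $\eps\in(0,1)$. For two trajectories
$\xi,\tilde\xi$ starting at $\xi_0$, set
$p_t=\eps^{-1}e^{-2Lt}(\xi_t-\tilde\xi_t)$. On $[0,T]$, the curves
$(\tilde\xi_t,\pm p_t)$ lie in one compact set $Q\subset D\times\R^m$ and have a
common Lipschitz constant, whatever the controls. By uniform continuity of
$\varphi$ on $Q\times\U\times\V$, we can choose finite sets $\U_0\subset\U$,
$\V_0\subset\V$ and a step $\tau=T/N$ such that:
\begin{enumerate}[label=(\alph*)]
\item for each $(\xi,p)\in Q$, some $(u_*,v_*)\in\U_0\times\V_0$ satisfies
\[
\varphi(\xi,p,u_*,v)\le\varphi(\xi,p,u,v_*)+\eps
\quad\text{for all }(u,v)\in\U\times\V;
\]
\item for each $(u,v)\in\U\times\V$, the functions
$\varphi(\tilde\xi_t,\pm p_t,u,v)$ vary by at most $\eps$ on time intervals of
length $2\tau$.
\end{enumerate}
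Consider the game with rounds $j=0,\dots,N-1$, in each of which Player 1 picks a
point of $\U_0$ and then Player 2 picks a point of $\V_0$. These points are the
values on $[j\tau,(j+1)\tau)$ of controls $\tilde u,\tilde v$, and the payoff is
$G(\tilde u,\tilde v)$. Backward induction gives a number $w$ and, for each
player, a strategy that guarantees $w$. In either strategy, the move in round $j$
is a function of the opponent's moves in rounds $0,\dots,j$. We use nothing else
about the order of moves. By symmetry it is therefore enough to show that
$\val^+G\le w+o(1)$ as $\eps\to0$.

\emph{Step 2: a strategy.} Player 1 runs the finite game privately. Let
$\tilde\xi$ be its trajectory and $\xi$ the true one. In round $j$ he takes the
first pair $(u_*,v_*)$, in a fixed ordering, that satisfies (a) at
$(\tilde\xi_s,p_s)$, where $s=(j-1)^+\tau$. In the true game he plays $u_*$ on
$[j\tau,(j+1)\tau)$. In the private game he enters $v_*$ as the opponent's move
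and follows his optimal strategy. After time $T$ he plays a fixed action.

The inequality in (a) is a closed condition on $(\xi,p)$. By induction, the
choices in round $j$ are thus Borel functions of the restriction of $v$ to
$[0,(j-1)^+\tau]$. This defines $\alpha\in\mathcal A_d$ with delay $\tau$. For any
$v\in\mathcal V$ and $u=\alpha(v)$, we have $G(\tilde u,\tilde v)\le w$, and (a)
and (b) give
\begin{equation}\label{eq:aim}
\varphi(\tilde\xi_t,p_t,u(t),v(t))\le
\varphi(\tilde\xi_t,p_t,\tilde u(t),\tilde v(t))+3\eps,\qquad 0\le t<T .
\end{equation}

\emph{Step 3: the estimate.} Let
$\Lambda(t)=\frac1{2\eps}e^{-(\lambda+2L)t}|\xi_t-\tilde\xi_t|^2$. The Lipschitz
bound on $b$ and then \eqref{eq:aim} give, almost everywhere,
\begin{align*}
e^{\lambda t}\dot\Lambda(t)
&\le p_t\cdot\big[b(\tilde\xi_t,u,v)-b(\tilde\xi_t,\tilde u,\tilde v)\big]\\
&\le k(\tilde\xi_t,\tilde u,\tilde v)-k(\tilde\xi_t,u,v)+3\eps .
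\end{align*}
Since $\Lambda(0)=0\le\Lambda(T)$, integration yields
\[
\int_0^Te^{-\lambda t}k(\tilde\xi_t,u,v)\,dt\le w+3\eps/\lambda .
\]
It also yields $\Lambda\le(2\|k\|_\infty+3)/\lambda$, so
$|\xi_t-\tilde\xi_t|=O(\sqrt\eps)$ on $[0,T]$. As $k$ is uniformly continuous on
compact sets, the last integral equals $G(u,v)+o(1)$, uniformly in $v$.
\end{proof}

Under \eqref{eq:IC}, this proposition applies with $D=E$, $b=F$ and $k=\ell$. For
$z\in E$ we can thus define $\vartheta(z)=\val J(z,\cdot,\cdot)$. By
\eqref{eq:nonexp},
\begin{equation}\label{eq:theta}
|\vartheta|\le\|\ell\|_\infty/\lambda,\qquad
|\vartheta(z)-\vartheta(z')|\le\omega(|z-z'|).
\end{equation}

\section{Existence of the Value}

In this section we assume \eqref{eq:IC}. For $z\in E$, the cost of playing until
time $t$ and then settling at the complete information value is
\[
R_t(z,u,v)=\int_0^te^{-\lambda s}\ell(Z_s,u,v)\,ds+e^{-\lambda t}\vartheta(Z_t).
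\]
The \emph{stopped cost} and its mean are
\[
\bar J(z,u,v)=R_{\T(z,u,v)}(z,u,v),\qquad
G_\mu(u,v)=\int\bar J(z,u,v)\,d\mu(z).
\]

\begin{mthm}\label{thm:value}
Let Assumptions \ref{ass:1} hold, and let Isaacs' condition \eqref{eq:IC} hold on
a closed invariant set $E$. Then $\mathcal G(\mu)$ has a value for every
$\mu\in\mathcal P(E)$, and
\[
V^+(\mu)=V^-(\mu)=\val G_\mu .
\]
\end{mthm}

\begin{proof}
Proposition \ref{prp:switch} below gives
$\val^-G_\mu\le V^-(\mu)\le V^+(\mu)\le\val^+G_\mu$. Proposition \ref{prp:average}
shows that the outer terms are equal.
\end{proof}

\subsection{Reduction to the Stopped Game}

\begin{mlem}\label{lem:R}
Let $K\subset E$ be compact. For $z,z'\in K$, all controls and all $s,t\ge0$,
\[
|R_t-R_s|\le C\omega(|t-s|),\qquad
|\bar J(z,u,v)-\bar J(z',u,v)|\le C\omega(|z-z'|).
\]
\end{mlem}

\begin{proof}
By \eqref{eq:gron} and \eqref{eq:theta},
\begin{align*}
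|R_t-R_s|&\le2\|\ell\|_\infty|t-s|+\omega(\|F\|_\infty|t-s|),\\
|R_t(z,u,v)-R_t(z',u,v)|&\le(1+e^{Lt})\,\omega(|z-z'|).
\end{align*}
The first line gives the first claim. The two lines together with Lemma
\ref{lem:hit} give the second.
\end{proof}

\begin{mprps}\label{prp:switch}
For $\mu\in\mathcal P(E)$, we have $V^+(\mu)\le\val^+G_\mu$ and
$V^-(\mu)\ge\val^-G_\mu$.
\end{mprps}

\begin{proof}
Since $\vartheta$ is both an upper and a lower value, the two claims are
symmetric. We prove the first. Fix $\alpha\in\mathcal A_d$ and $\eps>0$.

By Lemma \ref{lem:hit}, the states that can be revealed from $\supp\mu$ form a
bounded subset of $E$. Take a finite $\eps$-net $(\zeta_i)$ of this set, and
strategies $\alpha_i\in\mathcal A_d$ with
$\sup_vJ(\zeta_i,\alpha_i(v),v)\le\vartheta(\zeta_i)+\eps$. Let $\tau\le\eps$ be a
common delay of $\alpha$ and the $\alpha_i$. Given $(T,\zeta,v)$, let $i$ be the
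least index of a net point nearest to $\zeta$. Put $T'=T+\tau$ and
$v'=v(T'+\cdot)$, and define
\[
A(T,\zeta,v)(t)=\begin{cases}\alpha(v)(t),&t<T',\\
\alpha_i(v')(t-T'),&t\ge T'.\end{cases}
\]
Shifts and concatenations are jointly continuous in the time and the controls, so
$A$ is Borel. It satisfies Definition \ref{def:strat} with delay $\tau$.

Let $B\in\mathcal B_s$ and $z\in\supp\mu$. Use the notation above for $v=v_z$ and
$(T,\zeta)=\mathcal S(z,u_z,v_z)$. Then $|Z_{T'}-\zeta_i|\le C\eps$, so
\[
J(Z_{T'},\alpha_i(v'),v')\le\vartheta(Z_{T'})+C\omega(\eps).
\]
With Lemma \ref{lem:R}, this gives
\[
J(z,u_z,v_z)\le R_{T'}(z,u_z,v_z)+C\omega(\eps)\le\bar J(z,u_z,v_z)+C\omega(\eps).
\]
Let $\bar v$ be as in Lemma \ref{lem:play}. On $[0,T]$ we have $v_z=\bar v$ and
$u_z=\alpha(v_z)=\alpha(\bar v)$. Hence
$\bar J(z,u_z,v_z)=\bar J(z,\alpha(\bar v),\bar v)$. As $\bar v$ does not depend
on $z$,
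\[
\int J(z,u_z,v_z)\,d\mu(z)\le\sup_{v\in\mathcal V}G_\mu(\alpha(v),v)+C\omega(\eps).
\]
Since $B$ was arbitrary, the right-hand side bounds $V^+(\mu)$. Let $\eps\to0$ and
take the infimum over $\alpha$.
\end{proof}

\subsection{Averaging over the Threshold}

\begin{mprps}\label{prp:average}
For $\mu\in\mathcal P(E)$, the payoff $G_\mu$ has a value.
\end{mprps}

\begin{proof}
Moving the mass of $\mu$ to a finite $\eps$-net of its support changes $G_\mu$ by
at most $C\omega(\eps)$, by Lemma \ref{lem:R}. By \eqref{eq:nonexp} we may
therefore suppose that $\mu=\sum_{i=1}^Iq_i\delta_{z_i}$.

Fix $\eps>0$. Let $\chi\in C^1(\R)$ be nonincreasing, equal to $1$ on
$(-\infty,M_0-\eps]$ and to $0$ on $[M_0,\infty)$. Along a trajectory from
$z=(x,y)\in\supp\mu$, the function $\chi(Y_t)$ decreases to $0$. Thus
\[
\nu(dt)=(1-\chi(y))\,\delta_0(dt)-\chi'(Y_t)\,g(Y_t,u,v)\,dt
\]
is a probability measure on $\R_+$, with $\nu\big((t,\infty)\big)=\chi(Y_t)$. It
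is carried by the times $t\le\T$ at which $Y_t\ge M_0-\eps$. By \eqref{eq:hit},
these times are within $C\eps$ of $\T$. Lemma \ref{lem:R} then gives
\begin{equation}\label{eq:close}
\Big|\bar J(z,u,v)-\int R_t\,\nu(dt)\Big|\le C\omega(\eps).
\end{equation}
On the other hand, Fubini's theorem gives
\begin{equation}\label{eq:key}
\int R_t\,\nu(dt)=(1-\chi(y))\,\vartheta(z)
+\int_0^\infty e^{-\lambda t}\ell_\chi(Z_t,u,v)\,dt,
\end{equation}
where
\[
\ell_\chi(z,u,v)=\chi(y)\,\ell(z,u,v)-\chi'(y)\,\vartheta(z)\,g(y,u,v).
\]
The first term on the right of \eqref{eq:key} does not depend on the controls. So,
up to an additive constant and an error of at most $C\omega(\eps)$, $G_\mu$ is the
payoff of the complete information game on $D=E^I$ with initial state
$(z_1,\dots,z_I)$ and data
\[
b(\xi,u,v)=\big(F(\xi^i,u,v)\big)_{i\le I},\qquad
k(\xi,u,v)=\sum_iq_i\,\ell_\chi(\xi^i,u,v).
\]
The function $k$ is bounded and continuous by \eqref{eq:theta}. Since $\chi\ge0$
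and $g$ is a coordinate of $F$, the function $k+p\cdot b$ has the form considered
in Lemma \ref{lem:IC}, so it has a saddle point. By Proposition
\ref{prp:classical}, this game has a value. Let $\eps\to0$ and use
\eqref{eq:nonexp}.
\end{proof}

\section{Extended Value Functions}

From now on we add the following assumptions.

\begin{massum}\label{ass:2}
\begin{enumerate}[label=\roman*)]
\item The set $Z=X\times[0,M_0+\eta]$, with $X\subset\R^n$ compact and $\eta>0$,
is invariant for \eqref{eq:dyn}.
\item Isaacs' condition \eqref{eq:IC} holds on $E=Z$.
\item $\lambda>L$.
\end{enumerate}
\end{massum}

Let $\mu\in\mathcal P(Z)$ and let $\Phi:Z\to Z$ be Borel. The \emph{extended
values} $\EV^\pm(\Phi,\mu)$ are the upper and lower values, in SNAD strategies, of
the payoff $\int J(\Phi(z),u_{\Phi(z)},v_{\Phi(z)})\,d\mu(z)$. By a change of
variables they equal $V^\pm(\Phi\sharp\mu)$, where $\Phi\sharp\mu$ is the image
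measure. Theorem \ref{thm:value} with $E=Z$ therefore gives
\begin{equation}\label{eq:ext}
\EV^+(\Phi,\mu)=\EV^-(\Phi,\mu)=\val G_{\Phi\sharp\mu}=:\EV(\Phi,\mu).
\end{equation}

\subsection{Regularity}

We give $C(Z,Z)$ the uniform distance, for which it is complete. We give
$\mathcal P(Z)$ the Wasserstein distance
$W_2(\mu,\mu')=\inf_\pi(\int|z-z'|^2d\pi)^{1/2}$, where $\pi$ runs over the
couplings of $\mu$ and $\mu'$.

\begin{mlem}\label{lem:reg}
The function $\EV$ is bounded and continuous on $C(Z,Z)\times\mathcal P(Z)$, and
\[
|\EV(\Phi,\mu)-\EV(\Psi,\mu)|\le C\|\Phi-\Psi\|_{L^2_\mu}\le C\|\Phi-\Psi\|_\infty .
\]
\end{mlem}

\begin{proof}
We have $|\EV|\le\|\ell\|_\infty/\lambda$. Since $\lambda>L$, Lemma \ref{lem:R}
shows that $\bar J$ is Lipschitz on $Z$, uniformly in the controls. By
\eqref{eq:nonexp} and \eqref{eq:ext}, every coupling $\pi$ of $\mu$ and $\mu'$
satisfies
\[
|\EV(\Phi,\mu)-\EV(\Psi,\mu')|\le C\int|\Phi(z)-\Psi(z')|\,d\pi(z,z').
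\]
The diagonal coupling gives the Lipschitz bound. For continuous $\Phi$ and
$\eps>0$, there is $c$ such that $|\Phi(z)-\Phi(z')|\le\eps+c|z-z'|$ on $Z$. The
left-hand side is then at most
$C\big(\|\Phi-\Psi\|_\infty+\eps+c\,W_2(\mu,\mu')\big)$, which proves continuity.
\end{proof}

\subsection{Dynamic Programming Inequalities}

Fix $\mu\in\mathcal P(Z)$ and write $\EV(\Phi)=\EV(\Phi,\mu)$. With $\Phi^y$
denoting the last coordinate of $\Phi$, define the open set
\[
\mathcal O(\mu)=\Big\{\Phi\in C(Z,Z):\ \max_{\supp\mu}\Phi^y<M_0\Big\}.
\]
Put $\Phi^{u,v}_t(z)=Z^{\Phi(z),u,v}_t$, so that $\Phi_t^{u,v}\in C(Z,Z)$, and
\[
P_h(u,v)=\int_Z\int_0^he^{-\lambda t}\ell\big(\Phi_t^{u,v}(z),u,v\big)\,dt\,d\mu(z)
+e^{-\lambda h}\EV(\Phi^{u,v}_h).
\]

\begin{mlem}\label{lem:DP}
Let $\Phi\in\mathcal O(\mu)$ and let $h>0$ be small enough. For all constant
controls $u_0\in\U$ and $v_0\in\V$,
\[
\inf_{u\in\mathcal U}P_h(u,v_0)\le\EV(\Phi)\le\sup_{v\in\mathcal V}P_h(u_0,v).
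\]
\end{mlem}

\begin{proof}
Take $h$ with $\max_{\supp\mu}\Phi^y+h\|F\|_\infty<M_0$, so that no signal occurs
on $[0,h]$. Let $\beta\in\mathcal B_d$ and $v=\beta(u_0)$. For $u'\in\mathcal U$,
let $u$ be the control that plays $u_0$ on $[0,h)$ and then $u'(\cdot-h)$. Set
$\beta'(u')=\beta(u)(h+\cdot)$. Then $\beta'\in\mathcal B_d$, and $\beta(u)=v$ on
$[0,h]$. With $\Psi=\Phi^{u_0,v}_h$, splitting the cost at time $h$ gives
\[
G_{\Phi\sharp\mu}(u,\beta(u))
=P_h(u_0,v)+e^{-\lambda h}\big[G_{\Psi\sharp\mu}(u',\beta'(u'))-\EV(\Psi)\big].
\]
The infimum of the bracket over $u'$ is at most $0$, because
$\EV(\Psi)=\val^-G_{\Psi\sharp\mu}$. Thus $\beta$ guarantees at most $P_h(u_0,v)$.
Taking the supremum over $\beta$ proves the second inequality. The first follows
in the same way from $\EV(\Phi)=\val^+G_{\Phi\sharp\mu}$, with the players
exchanged.
\end{proof}

\section{Hamilton--Jacobi--Isaacs Equation and Characterization of the Extended
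Value}

We keep $\mu$ fixed. For $\Phi\in C(Z,Z)$ and $p\in C(Z,\R^{n+1})$, let
\[
\mathcal L(\Phi,p,u,v)=\int_Z\big[\ell(\Phi(z),u,v)+p(z)\cdot F(\Phi(z),u,v)\big]\,d\mu(z).
\]
As a function of $(u,v)\in\U\times\V$, this is a uniform limit of sums of the kind
in Lemma \ref{lem:IC}. We may therefore define
\[
\mathcal H(\Phi,p)=\min_{u\in\U}\max_{v\in\V}\mathcal L(\Phi,p,u,v)
=\max_{v\in\V}\min_{u\in\U}\mathcal L(\Phi,p,u,v).
\]
By Assumptions \ref{ass:1},
\begin{equation}\label{eq:Hlip}
|\mathcal H(\Phi,p)-\mathcal H(\Psi,p)|\le L(1+\|p\|_\infty)\|\Phi-\Psi\|_\infty .
\end{equation}
The equation is
\begin{equation}\label{eq:HJI}
-\lambda w(\Phi)+\mathcal H(\Phi,Dw(\Phi))=0,\qquad\Phi\in\mathcal O(\mu).
\end{equation}

\begin{mdef}
Let $w:C(Z,Z)\to\R$ and $\delta>0$. The set $D^+_\delta w(\Phi)$ consists of the
$p\in C(Z,\R^{n+1})$ such that, as $\Phi'\to\Phi$ in $C(Z,Z)$,
\[
w(\Phi')\le w(\Phi)+\langle p,\Phi'-\Phi\rangle_{L^2_\mu}
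+(\delta+o(1))\|\Phi'-\Phi\|_\infty .
\]
Put $D^-_\delta w(\Phi)=-D^+_\delta(-w)(\Phi)$.

The function $w$ is a viscosity subsolution of \eqref{eq:HJI} if there is $C>0$
such that $\lambda w(\Phi)\le\mathcal H(\Phi,p)+C\delta$ for all
$\Phi\in\mathcal O(\mu)$, $\delta>0$ and $p\in D^+_\delta w(\Phi)$. It is a
viscosity supersolution if, likewise, $\lambda w(\Phi)\ge\mathcal H(\Phi,p)-C\delta$
for $p\in D^-_\delta w(\Phi)$. It is a viscosity solution if it is both.
\end{mdef}

This is the notion used in \cite{Wu}. The gradients are written there as elements
of $C(Z,Z)$, but the comparison proof tests with multiples of differences of such
maps, so they must be read as $\R^{n+1}$-valued.

\begin{mprps}\label{prp:sol}
The function $\EV(\cdot,\mu)$ is a viscosity solution of \eqref{eq:HJI}.
\end{mprps}

\begin{proof}
Let $\Phi\in\mathcal O(\mu)$, $p\in D^+_\delta\EV(\Phi)$ and $u_0\in\U$. We have
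$\|\Phi^{u_0,v}_h-\Phi\|_\infty\le h\|F\|_\infty$ and, uniformly in $z$ and $v$,
\[
\Phi^{u_0,v}_h(z)-\Phi(z)=\int_0^hF(\Phi(z),u_0,v(t))\,dt+O(h^2).
\]
Hence, uniformly in $v$,
\[
P_h(u_0,v)\le(1-\lambda h)\EV(\Phi)+\int_0^h\mathcal L(\Phi,p,u_0,v(t))\,dt
+\delta h\|F\|_\infty+o(h).
\]
Insert this in the second inequality of Lemma \ref{lem:DP}, divide by $h$ and let
$h\to0$. We obtain
\[
\lambda\EV(\Phi)\le\max_{v\in\V}\mathcal L(\Phi,p,u_0,v)+\delta\|F\|_\infty .
\]
Minimizing over $u_0$ gives the subsolution property. The supersolution property
follows in the same way from the first inequality of Lemma \ref{lem:DP} and the
max-min formula for $\mathcal H$.
\end{proof}

We use Ekeland's principle \cite{Ek} in the following form. Let $\Theta$ be
continuous and bounded above on a complete metric space with distance $d$. For
every point $a_0$ and every $\sigma>0$, there is a point $a$ such that
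\begin{equation}\label{eq:Ek}
\Theta(a)\ge\Theta(a_0),\qquad
d(a,a_0)\le\frac{\sup\Theta-\Theta(a_0)}\sigma,\qquad
\Theta\le\Theta(a)+\sigma d(\cdot,a).
\end{equation}

\begin{mprps}\label{prp:comp}
Let $w_1$ be a subsolution and $w_2$ a supersolution of \eqref{eq:HJI}, both
bounded and continuous on $C(Z,Z)$. Suppose that one of them is $\kappa$-Lipschitz
for $\|\cdot\|_{L^2_\mu}$, and that $w_1\le w_2$ outside $\mathcal O(\mu)$. Then
$w_1\le w_2$ everywhere.
\end{mprps}

\begin{proof}
Suppose that $w_1-w_2$ takes a value $m>0$, and fix $\sigma>0$. By \eqref{eq:Ek}
there is $\Phi_0$ such that
\begin{equation}\label{eq:first}
m_0:=(w_1-w_2)(\Phi_0)\ge m,\qquad
w_1-w_2\le m_0+\sigma\|\cdot-\Phi_0\|_\infty .
\end{equation}
In particular $\Phi_0\in\mathcal O(\mu)$. For $\eps>0$, define
\[
\Theta(\Phi,\Psi)=w_1(\Phi)-w_2(\Psi)-\frac{\|\Phi-\Psi\|^2_{L^2_\mu}}{2\eps}
-\sigma\|\Phi-\Phi_0\|_\infty-\sigma\|\Psi-\Phi_0\|_\infty .
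\]
Put $r=\|\Phi-\Psi\|_{L^2_\mu}$. Changing the argument of the Lipschitz function
so that $w_1$ and $w_2$ are evaluated at the same point costs at most $\kappa r$.
Hence \eqref{eq:first} gives
\[
\Theta(\Phi,\Psi)\le m_0+\kappa r-\frac{r^2}{2\eps}
\le\Theta(\Phi_0,\Phi_0)+\frac{\kappa^2\eps}2 .
\]
Apply \eqref{eq:Ek} to $\Theta$ from the point $(\Phi_0,\Phi_0)$, using the sum of
the two uniform distances. We get a pair $(\Phi,\Psi)$ with
\begin{equation}\label{eq:second}
w_1(\Phi)-w_2(\Psi)\ge m,\qquad
\|\Phi-\Phi_0\|_\infty+\|\Psi-\Phi_0\|_\infty\le\frac{\kappa^2\eps}{2\sigma}.
\end{equation}
For small $\eps$, both $\Phi$ and $\Psi$ thus lie in $\mathcal O(\mu)$. Also
$p=(\Phi-\Psi)/\eps$ satisfies $\|p\|_\infty\le\kappa^2/(2\sigma)$.

Varying only the first variable in the last inequality of \eqref{eq:Ek} gives, for
all $\Phi'\in C(Z,Z)$,
\[
w_1(\Phi')-w_1(\Phi)\le\langle p,\Phi'-\Phi\rangle_{L^2_\mu}
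+\frac{\|\Phi'-\Phi\|^2_{L^2_\mu}}{2\eps}+2\sigma\|\Phi'-\Phi\|_\infty .
\]
So $p\in D^+_{2\sigma}w_1(\Phi)$. Varying only the second variable gives
$p\in D^-_{2\sigma}w_2(\Psi)$. The viscosity inequalities, \eqref{eq:Hlip} and
\eqref{eq:second} now yield
\[
\lambda m\le\mathcal H(\Phi,p)-\mathcal H(\Psi,p)+4C\sigma
\le L\Big(1+\frac{\kappa^2}{2\sigma}\Big)\frac{\kappa^2\eps}{2\sigma}+4C\sigma ,
\]
where $C$ depends only on $w_1$ and $w_2$. Letting $\eps\to0$ and then
$\sigma\to0$ contradicts $m>0$.
\end{proof}

\begin{mthm}\label{thm:HJI}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the extended values $\EV^+$ and
$\EV^-$ coincide. Their common value $\EV$ is bounded and continuous on
$C(Z,Z)\times\mathcal P(Z)$, and is Lipschitz in $\Phi$ for both
$\|\cdot\|_{L^2_\mu}$ and $\|\cdot\|_\infty$. For every $\mu\in\mathcal P(Z)$, the
function $\EV(\cdot,\mu)$ is the only bounded continuous function $w$ on $C(Z,Z)$
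that is a viscosity solution of \eqref{eq:HJI} on $\mathcal O(\mu)$ and satisfies
\[
w(\Phi)=\EV^+(\Phi,\mu)\qquad\text{for all }\Phi\notin\mathcal O(\mu).
\]
\end{mthm}

\begin{proof}
The equality is \eqref{eq:ext}, the regularity is Lemma \ref{lem:reg}, and the
equation is Proposition \ref{prp:sol}. Let $w$ be another such solution. Since
$\EV(\cdot,\mu)$ is Lipschitz for $\|\cdot\|_{L^2_\mu}$, Proposition
\ref{prp:comp} applies to $w$ and $\EV(\cdot,\mu)$ in both orders. Hence they are
equal.
\end{proof}

\begin{mrmk}
The comparison principle of \cite{Wu} asks both functions to be Lipschitz for
$\|\cdot\|_{L^2_\mu}$. When $\supp\mu$ is infinite, the boundary condition alone
determines a function of that class. Indeed, there are then balls of arbitrarily
small mass centred in $\supp\mu$, and raising $\Phi^y$ inside such a ball takes
$\Phi$ out of $\mathcal O(\mu)$. The complement of $\mathcal O(\mu)$ is therefore
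dense for $\|\cdot\|_{L^2_\mu}$. This is one reason to state uniqueness in the
larger class of Theorem \ref{thm:HJI}.
\end{mrmk}

\end{document}
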